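# A Short Proof of Zhang's Bound for Sequential Greedy Approximation

Claude

*Autonomous unpublished manuscript*

Abstract— **We give a short proof of Zhang's error bound for greedy minimization of a convex function over a convex hull. It yields the exact constant of the original theorem, including the allowance for inexact steps and the gain from an interior minimizer. The proof uses one inequality, linear in the current error, and substitutes the desired bound for the step size.**

Keywords— **Convex optimization, Frank–Wolfe method, Greedy approximation, Inexact steps, Sparse approximation.**

## I. Introduction

In boosting, regression and mixture estimation, a model is often built by mixing in one simple component at a time. The basic question is how many components are needed to bring a convex loss close to its infimum. Extending the Hilbert space results of Jones [1] and Barron [2], Zhang [3, Theorem IV.2] showed that $k$ greedy steps leave an error of at most $c'/(k+2)$. The explicit constant $c'$ depends on a curvature bound $M$, a tolerance $c$ for inexact steps, and a parameter $\rho$ that measures the benefit of an interior minimizer.

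Zhang's proof optimizes the step size for the current error. This gives a nonlinear recursion with two branches. One must then show that the iterates enter the correct branch, and that the recursion is monotone there.

Shorter arguments come from the analysis of the Frank–Wolfe method [4], [5], [6], [7], which leaves the step size free and obtains a linear recursion. For the greedy algorithm, that recursion appears in DeVore and Temlyakov [8] and in Ye and Bartlett [9]. The closest results are the following, and neither states the full theorem.

- Ye and Bartlett [9, Corollary 1] use the step $2/(k+2)$ and obtain the constant $2M+c$. This exceeds $c'$ unless $c=\rho=0$. They mention, without details, that an interior minimizer allows an improvement.
- Richtárik and Tovmasyan [10, Theorem 4] use steps $a/(k+a)$ in Euclidean space, and their induction has the same cancellation as ours. They do not treat $\rho$. Tuning $a$ in their result produces $c'$ for $\rho=0$, but under a stricter tolerance than Zhang's.

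Our observation is that the linear recursion gives the whole theorem at once. After $f$ is rescaled, one takes *the bound to be proved*, $c'/(k+2)$, as the step size. The result is simpler than the proof in [3], which is the only proof of the full statement that we know.

The ingredients are classical. The link between step size and error is a known motivation for the rule $2/(k+2)$ [11]. Rescaling the step to absorb a factor in the gradient inequality is used for quasar-convex functions [12]. Our treatment of the interior minimizer is the observation behind [3, Lemma III.2]. In the special case $c=\rho=0$ our argument becomes the standard Frank–Wolfe proof, and we claim no simplification of that case.

Section II gives the algorithm and the assumptions. Sections III and IV contain the complete proof. Section V looks at two other step sizes, and Section VI concludes.

## II. The Greedy Approximation Algorithm

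Let $S$ be a nonempty subset of a real vector space, and let $\mathrm{co}(S)$ be the set of its finite convex combinations. Let $f:\mathrm{co}(S)\to\mathbb R$ be convex and bounded below, and write

$$\Delta f(v)=f(v)-\inf_{w\in \mathrm{co}(S)}f(w).$$

No topology is involved, and the infimum need not be attained.

**Algorithm II.1** ([3]): Start from $v^0\in S$, with tolerances $\epsilon_k\ge0$. For $k=0,1,\ldots$, choose $v^{k+1}$ on a segment from $v^k$ to a point of $S$ so that

$$f(v^{k+1})\le f\big(v^k+\eta(u-v^k)\big)+\epsilon_k\quad\text{for all }u\in S,\ \eta\in[0,1]. \tag{1}$$

We make the following assumptions, taken from [3].

*Differentiability.* At each $v\in\mathrm{co}(S)$ there is a linear functional $\nabla f(v)$ such that, for all $w\in\mathrm{co}(S)$, the right derivative of $\theta\mapsto f(v+\theta(w-v))$ at $0$ is $\nabla f(v)^T(w-v)$. By convexity,

$$d_f(v,w):=f(w)-f(v)-\nabla f(v)^T(w-v)\ge0. \tag{2}$$

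*Curvature.* For some $M>0$ and all $v\in\mathrm{co}(S)$, $u\in S$ and $\theta\in(0,1)$,

$$\frac{d^2}{d\theta^2}f\big(v+\theta(u-v)\big)\le M. \tag{3}$$

(Zhang's theorem assumes this for all $u\in\mathrm{co}(S)$.)

*The parameter $\rho$.* The value $\rho=0$ is always allowed. A value $\rho>0$ is allowed if

$$d_f(v,w)\ge\rho\, d_f(w,v)\quad\text{for all }v,w\in\mathrm{co}(S) \tag{4}$$

and $f$ has an algebraic interior minimizer $v_*$. Here "algebraic interior" means that for each $v\in\mathrm{co}(S)$ there is $\theta<0$ with $v_*+\theta(v-v_*)\in\mathrm{co}(S)$.

Throughout, we put

$$B=\frac{M}{(1+\rho)^2}.$$

For exact steps, the bound to be proved is $\Delta f(v^k)\le 2B/(k+2)$. Theorem IV.1 gives the general form.

## III. One Step Analysis

Fix a comparison point $w$: any point of $\mathrm{co}(S)$ if $\rho=0$, and $w=v_*$ if $\rho>0$. Put

$$h(v)=f(v)-f(w).$$

An upper bound on $h(v)$ that holds for every such $w$ is an upper bound on $\Delta f(v)$.

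**Lemma III.1:** For all $k\ge0$ and $t\in[0,1]$,

$$h(v^{k+1})\le(1-t)\,h(v^k)+\frac{Bt^2}{2}+\epsilon_k. \tag{5}$$

*Proof.* Let $v=v^k$ and $\eta=t/(1+\rho)$, so that $M\eta^2=Bt^2$. By (1), (3) and Taylor's theorem, every $u\in S$ satisfies

$$h(v^{k+1})\le h(v)+\eta\,\nabla f(v)^T(u-v)+\frac{Bt^2}{2}+\epsilon_k .$$

The right side is affine in $u$, so the inequality also holds at $u=w$. Since $\nabla f(v)^T(w-v)=-h(v)-d_f(v,w)$, it remains to check that

$$d_f(v,w)\ge\rho\,h(v).$$

For $\rho=0$ this is (2). For $\rho>0$, the point $w$ is a minimizer from which both directions $\pm(v-w)$ are feasible, so $\nabla f(w)^T(v-w)=0$. Then $h(v)=d_f(w,v)$, and the claim is (4). □

*Remark III.1:* Taylor's theorem needs no further hypothesis at the endpoints. The function $\varphi(\theta)=f(v+\theta(u-v))$ is convex and differentiable on $[0,1]$, so $\varphi'$ is continuous there. By (3), $\varphi'(\theta)\le\varphi'(0)+M\theta$, and we integrate this over $[0,\eta]$.

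## IV. Rate of Convergence

**Theorem IV.1** (Zhang [3, Theorem IV.2]): Under the assumptions of Section II, suppose that $\epsilon_k\le c/(k+2)^2$ for all $k\ge0$, where $(1+\rho)^2c\le M/4$. Then for all $k\ge1$,

$$\Delta f(v^k)\le\frac{c'}{k+2},\qquad\text{where}\quad c'=\frac{2M}{(1+\rho)^2}+\frac{2c}{1+\sqrt{1+\frac{2c}{M}(1+\rho)^2}} .$$

*Proof.* Dividing $f$, $M$, $c$ and the $\epsilon_k$ by $B$ preserves the hypotheses and divides $c'$ by $B$. We may therefore assume $B=1$. Then $0\le c\le1/4$ and $c'=1+\sqrt{1+2c}$, so

$$2\le c'\le3,\qquad \frac{c'^2}{2}-c=c'.$$

We show that $h(v^k)\le c'/(k+2)$ for all $k\ge1$. Taking $t=1$ in (5) gives

$$h(v^1)\le\frac12+\frac1{16}<\frac23\le\frac{c'}3 .$$

Now suppose that $h(v^k)\le t:=c'/(k+2)$ for some $k\ge1$. Since $t\le1$, we can use this same $t$ in (5):

$$h(v^{k+1})\le t-\frac{t^2}{2}+\frac{c}{(k+2)^2}=\frac{c'}{k+2}-\frac{c'}{(k+2)^2}\le\frac{c'}{k+3}.\qquad\square$$

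*Remark IV.1:* Setting $c=\rho=0$ gives $\Delta f(v^k)\le 2M/(k+2)$, which is [3, Theorem II.1]. The degenerate case $M=0$ forces $c=0$ and follows by letting $M\downarrow0$. The interior condition was used only to make the derivative at $v_*$ vanish, so the variant in [3] that assumes $\nabla f(v_*)=0$ instead is also covered.

*Remark IV.2:* The following parts of the proof in [3] are no longer needed (equation numbers refer to that paper):

- the auxiliary average over a representation of $w$, and its decomposition, (7)–(11);
- the optimization of the step in its Lemma III.1, and the resulting two-branch recursion (24);
- the maximization of that recursion over all possible errors, (25);
- the monotonicity of $x\mapsto x-x^2/(2B)$ on $[0,B]$.

Since our step does not depend on the unknown error, the induction hypothesis can be inserted using only $1-t\ge0$.

## V. Examples

We illustrate Lemma III.1 with two other choices of $t$. Neither is used in the proof above.

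### A. The step $2/(k+2)$

The usual step size cannot give the full theorem. Take $B=1$ and $\epsilon_k=c/(k+2)^2$. Iterating (5) with $t=2/(k+2)$ gives bounds $a_k$ with

$$a_{k+1}=\frac{k}{k+2}\,a_k+\frac{2+c}{(k+2)^2}.$$

Multiplying by $(k+1)(k+2)$ and summing, we find

$$k(k+1)\,a_k=(2+c)\sum_{j=1}^{k}\frac{j}{j+1}.$$

Hence $ka_k\to2+c$, which exceeds $c'=1+\sqrt{1+2c}$ whenever $c>0$. The loss is numerically small, and the step $c'/(k+2)$ removes it without any additional estimate.

### B. A constant step

Zhang proves separately that $\epsilon_k\to0$ implies $\Delta f(v^k)\to0$ [3, Theorem IV.1]. This also follows from (5), by a standard shift (compare [10, Corollary 6]). Take $\rho=0$ and fix $t\in(0,1)$. For large $k$ we have $\epsilon_k\le Mt^2/2$, and so

$$h(v^{k+1})-Mt\le(1-t)\big(h(v^k)-Mt\big).$$

Thus $\limsup_k f(v^k)\le f(w)+Mt$. Since $w$ and $t$ are arbitrary, $\Delta f(v^k)\to0$.

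## VI. Conclusion

Zhang's bound follows, with its exact constant, from one linear inequality and a one-line induction step. The interior minimizer only replaces $M$ by $M/(1+\rho)^2$. Once that quantity is scaled to $1$, the error bound serves as its own step size, and the equation $c'^2/2-c=c'$ is the identity that closes the induction.
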